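# PROXIMAL POINT METHODS WITH A FIXED RELATIVE ERROR: MINIMAL STEP SIZES AND THE EXACT RATE FOR STRONGLY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods for finding a zero of a maximal monotone operator when each resolvent is evaluated with an unknown error of relative size at most $\sigma\in(0,1)$. Suppose first that the errors occur inside the resolvent, as in the regularization method, and that the Hilbert space is separable and infinite dimensional. We prove that prescribed step sizes $\beta_n$ admit a method converging strongly to the nearest zero of every operator that has a zero if and only if $\sum\beta_n^{p}=\infty$, where $p=\pi/(2\arccos\sigma)$. If the series converges, no method guarantees even weak convergence to a zero. For strongly monotone operators, a constant step and errors outside the resolvent, we determine exactly the best linear convergence factor in infinite dimensions. It is given by elliptic integrals.

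*Mathematics Subject Classification.* 47J25, 47H05, 47H09.

*Key words and phrases.* Maximal monotone operator, regularization method, relative error, fractional power, optimal convergence factor.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A subset of $H\times H$ is monotone if $\langle x-x',v-v'\rangle\ge0$ for any two of its elements $(x,v)$, $(x',v')$. An operator $A:D(A)\subset H\to2^H$ is maximal monotone if its graph $G(A)$ is maximal among such sets. By Zorn's lemma, every monotone set lies in such a graph. We write $J_\beta=(I+\beta A)^{-1}$ and $F=A^{-1}(0)$, and denote by $P_F$ the projection onto $F$.

The proximal point algorithm of Martinet [12] and Rockafellar [17] looks for a point of $F$ by iterating
$$x_{n+1}=J_{\beta_n}x_n+e_n. \tag{1}$$
Its convergence may be only weak [4]. The regularization method of Lehdili and Moudafi [8] and Xu [21] restores strong convergence. Boikanyo and Moroşanu [3] studied it in the form
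$$x_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nx_n+\gamma_nTx_n+e_n), \tag{2}$$
where the three coefficients are convex weights, $T$ is nonexpansive and $\emptyset\ne F\subset\operatorname{Fix}(T)$. They proved that $x_n\to P_Fu$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\beta_n>0$, and the errors are summable or $o(\alpha_n)$. Their aim was to make the assumptions on the parameters minimal.

An error can also be measured against the length of the step. If $y_n$ is the point at which the resolvent is wanted and $x_n$ is the value obtained, Rockafellar's two relative criteria [17], with a fixed tolerance $\sigma\in(0,1)$, read
$$x_n=J_{\beta_n}y_n+e_n,\qquad \|e_n\|\le\sigma\|x_n-y_n\|, \tag{3}$$
$$x_n=J_{\beta_n}(y_n+e_n),\qquad \|e_n\|\le\sigma\|x_n-y_n\|. \tag{4}$$
A value admissible for (4) is admissible for (3), since $J_{\beta_n}$ is nonexpansive.

Most convergence results require tolerances that decay. They are summable in [17], square summable in [5], and of order $1/(\sqrt n\log n)$ for the Halpern iteration in [1]. Decaying absolute errors are treated in [22], and persistent absolute errors lead to approximate solutions in [7]. The hybrid methods of [13, 18] allow a fixed $\sigma$, but they use the vector $e_n$ itself. That vector is unavailable when, for example, $A$ is known only up to a relative perturbation.

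With a fixed tolerance, (2) can fail. Take $H=\mathbb C$, $\beta_n=1$, $s=\sigma e^{i\arccos\sigma}$ and $Ax=-i(\operatorname{Im}s)x$. The value $x=y/(1-s)$ is admissible for (4), and $|x|=|y|/\sqrt{1-\sigma^2}$. Hence, with $T=I$, $u=0\neq x_0$ and $1>\alpha_n\to0$, the iterates of (2) tend to infinity.

We therefore allow arbitrary algorithms. A *method* with starting point $u$ is a deterministic rule which, for $n=1,2,\dots$, chooses $y_n$ from $x_1,\dots,x_{n-1}$, receives $x_n$, and proposes an approximate solution $\hat x_n$. It knows $\sigma$ and $(\beta_n)$, but neither $A$ nor $(e_n)$. Our positive results are built from regularization steps which use all the earlier iterates:
$$y_n=u+\sum_{k<n}\lambda_{nk}(x_k-u). \tag{5}$$

The purpose of this paper is to find the weakest possible assumption on the steps, and the best possible linear rate. For (4), in a separable infinite dimensional space, we show that some method converges strongly to $P_Fu$ whenever $F\ne\emptyset$ if and only if
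$$\sum_{n=1}^\infty\beta_n^{\,p}=\infty,\qquad p=\frac{\pi}{2\arccos\sigma}. \tag{6}$$
No regularity of $(\beta_n)$ is assumed (Theorem 7).

For (3), with a constant step $\beta$ and a known modulus $\mu$ of strong monotonicity, put $q=1/(1+2\mu\beta)$ and $c=(1-q^2)/(1-\sigma^2)$. We show that the best convergence factor in infinite dimensions is the number $\rho\in(0,1)$ determined by
$$\frac{\mathbf K(\sqrt{1-\rho^2})}{\mathbf K(\rho)}=\frac{2I_1}{I_2},\qquad I_1=\int_0^{\frac{1-q}{1+\sigma}}\frac{dt}{\sqrt{t(1-t)(c-t)}},\qquad I_2=\int_0^\infty\frac{dt}{\sqrt{t(1+t)(c+t)}}. \tag{7}$$
Here $\mathbf K$ is the complete elliptic integral of the first kind, as a function of the modulus. The same result holds for fixed points of $q$-contractions (Theorem 8 and Corollary 9).

Optimal rates for exact evaluations were found by Park and Ryu [16]. The closest work known to us on relative errors is that of Vasin and Gasnikov [20], who use potential theory to obtain lower bounds for convex minimization. Conformal maps are a classical source of optimal iterations for *linear* equations [15]. Our way of combining the inequalities between pairs of iterates comes from the multiplier method of Zames and Falb [23]; see also [2, 10]. The main task here is to construct multipliers which reach the linear lower bounds for all nonlinear operators and all admissible errors.

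## 2. PRELIMINARY RESULTS

We fix $\sigma\in(0,1)$ and put $\varphi=\arccos\sigma$ and $\theta=1/p=2\varphi/\pi\in(0,1)$. Complex $L^2$ spaces are regarded as real Hilbert spaces.

**Lemma 1** (Kato [6, Theorem 1.1]). *Let $\Delta$ be an accretive linear operator on a finite dimensional Hilbert space, let $0<a<1/2$, and let $\Lambda=\Delta^a$. Then, for every $f$,*
$$\|(\Lambda-\Lambda^*)f\|\le\tan(\pi a/2)\,\|(\Lambda+\Lambda^*)f\|.$$

We apply this to a backward difference with variable steps. Functions of such matrices also occur in convolution quadrature [11]. Let $\tau_1,\dots,\tau_N>0$ and $t=\sum\tau_n$. Equip $\mathbb R^N$ and $H^N$ with the product $[f,g]=\sum\tau_n\langle f_n,g_n\rangle$ and its norm $|\cdot|$. Adjoints refer to this product. Put $\mathbf 1=(1,\dots,1)$ and
$$(\Delta f)_n=\frac{f_n-f_{n-1}}{\tau_n}\quad(f_0=0),\qquad \Lambda=\Delta^{\theta/2}.$$
Thus $\Lambda$ is lower triangular, with diagonal entries $\tau_n^{-\theta/2}$.

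**Lemma 2.** *The off-diagonal entries of $\Lambda^*\Lambda$ are nonpositive. Both $|\Lambda\mathbf 1|^2$ and $|\Lambda^*\mathbf 1|^2$ are at most $t^{1-\theta}/(1-\theta)$. Moreover,*
$$[\Lambda f,\Lambda^*f]\ge\frac\sigma2\big(|\Lambda f|^2+|\Lambda^*f|^2\big),\qquad f\in H^N. \tag{8}$$

*Proof.* Let $a=\theta/2$. We have $[\Delta f,f]\ge0$ and $\tan^2(\pi a/2)=(1-\sigma)/(1+\sigma)$. Squaring the inequality of Lemma 1 gives (8) on $\mathbb R^N$. Summing over an orthonormal basis of $H$ gives it on $H^N$.

Next,
$$\Lambda=\frac{\sin\pi a}{\pi}\int_0^\infty s^{a-1}(I-R_s)\,ds,\qquad R_s=s(sI+\Delta)^{-1},$$
and forward substitution gives
$$(R_s)_{nk}=s\tau_k\prod_{j=k}^n\frac1{1+s\tau_j}\quad(k\le n),\qquad 1-(R_s\mathbf 1)_n=\prod_{j=1}^n\frac1{1+s\tau_j}.$$
Hence $\Lambda_{nm}\le\Lambda_{km}\le0$ for $m<n\le k$. With $t_n=\tau_1+\dots+\tau_n$, the last product is at most $1/(1+st_n)$. Therefore $0\le(\Lambda\mathbf 1)_n\le t_n^{-a}$, and
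$$|\Lambda\mathbf 1|^2\le\sum_n\tau_nt_n^{-\theta}\le\frac{t^{1-\theta}}{1-\theta}.$$
Since $(\Delta^*f)_n=(f_n-f_{n+1})/\tau_n$ with $f_{N+1}=0$, reversing the indices shows that $\Lambda^*\mathbf 1$ is nonnegative and satisfies the same norm bound. Finally, for $m<n$,
$$\tau_n(\Lambda^*\Lambda)_{nm}=\sum_{k\ge n}\tau_k\Lambda_{kn}\Lambda_{km}\le\Lambda_{nm}\sum_{k\ge n}\tau_k\Lambda_{kn}=\Lambda_{nm}\tau_n(\Lambda^*\mathbf 1)_n\le0.$$
The case $m>n$ follows by self-adjointness. $\square$

The next lemma is a rational version of Szegő's inequality at a corner [19]. Let $\Gamma$ be the union of the rays $\arg s=\pm\varphi$. Given positive steps $\beta_j$, define the nested spaces
$$E_n=\Big\{\frac{Q(s)}{\prod_{j\le n}(1-\beta_js)}:\ Q\text{ a real polynomial},\ \deg Q\le n,\ Q(0)=0\Big\}. \tag{9}$$

**Lemma 3.** *For each $b>0$ there is a nonatomic probability measure $\nu_b$ on $\Gamma$ such that, whenever $\sum_{j\le n}\beta_j^p\le b^p$,*
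$$|f'(0)|\le24\,b\,\|f\|_{L^2(\nu_b)}\qquad\text{for all } f\in E_n.$$

*Proof.* The maps $(2bs)^p$ and $(-2bs)^{1/(2-\theta)}$ take the two sectors bounded by $\Gamma$ onto the right half-plane. Pull back the measure $d\tau/(\pi(1+\tau^2))$ from the imaginary axis by each map, and let $\nu_b$ be the average of the two measures.

For $|\psi|<\pi/2$, the Poisson kernel at $e^{i\psi}$ satisfies
$$\frac{\cos\psi}{\pi(1+\tau^2-2\tau\sin\psi)}\le\frac2{\cos\psi}\cdot\frac1{\pi(1+\tau^2)}.$$
Let $h$ be bounded and holomorphic in either sector and continuous up to $\Gamma$. At the point of the circle $|s|=1/(2b)$ which corresponds to $e^{i\psi}$, we then have $|h|\le2(\cos\psi)^{-1/2}\|h\|_{L^2(\nu_b)}$.

In the sector containing the negative axis, take $h=f$. In the other sector take $h=f\mathcal B$, where
$$\mathcal B(s)=\prod_{j\le n}\frac{1-(\beta_js)^p}{1+(\beta_js)^p}.$$
This product cancels the poles of $f$ and has modulus one on $\Gamma$. The numbers $a_j=(\beta_j/2b)^p$ have sum at most $1/2$. So on the arc of our circle in this sector,
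$$|\mathcal B|\ge\prod_j\frac{1-a_j}{1+a_j}\ge\frac{1-\sum a_j}{1+\sum a_j}\ge\frac13.$$
Thus $|f|\le6(\cos\psi)^{-1/2}\|f\|_{L^2(\nu_b)}$ on both arcs. On each arc $\psi$ is an affine function of $\arg s$, and the mean of $(\cos\psi)^{-1/2}$ is at most $2$, because $\cos\psi\ge1-2|\psi|/\pi$. The poles of $f$ lie outside the circle, so Cauchy's formula gives the result. $\square$

For the linear rate, fix $q\in(0,1)$ and consider the region bounded by a Cartesian oval,
$$\Omega=\{w\in\mathbb C:\ |w-1|\le q+\sigma|w|\}.$$
The function $|w-1|-\sigma|w|$ increases with slope at least $1-\sigma$ along each ray from $1$, and $0\notin\Omega$. Hence $\partial\Omega$ is an analytic Jordan curve. Also $\Omega\cap\mathbb R=[\frac{1-q}{1+\sigma},\frac{1+q}{1-\sigma}]$.

Let $\Psi$ be the conformal map of the unit disc $\mathbb D$ onto the exterior of $\Omega$ in the Riemann sphere, normalized by
$$\Psi(0)=\infty,\qquad \rho:=\Psi^{-1}(0)\in(0,1).$$
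It extends analytically across the unit circle. By symmetry, it commutes with conjugation and maps $(0,\rho)$ increasingly onto $(-\infty,0)$.

**Lemma 4.** *The number $\rho$ satisfies* (7). *Moreover, there are numbers $m_k>0$ such that*
$$|\Psi(\zeta)|=m_0-\sum_{k\ge1}m_k(\zeta^k+\zeta^{-k})\quad(|\zeta|=1),\qquad m_0=\sum_{k\ge1}m_k(\rho^k+\rho^{-k}). \tag{10}$$

*Proof.* For $w\in\partial\Omega$ and $m=|w|$ we have $(w-1)(m^2/w-1)=(q+\sigma m)^2$. This can be written as
$$\big((1-\sigma^2)w-1\big)m^2-2q\sigma wm-w(w-1+q^2)=0. \tag{11}$$
The discriminant of this quadratic in $m$ is $4W(w)^2$, where
$$W(w)=\sqrt{(1-\sigma^2)\,w(w-1)(w-c)}.$$
We take the branch which is positive for large positive $w$, with cuts along $(-\infty,0]$ and the segment joining $1$ to $c$. That segment and the point $1/(1-\sigma^2)$ are interior to $\Omega$.

At $w=(1+q)/(1-\sigma)$ we have $((1-\sigma^2)w-1)m-q\sigma w=(q+\sigma)w>0$. Since $W$ does not vanish on $\partial\Omega$, continuity gives
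$$|w|=\frac{q\sigma w+W(w)}{(1-\sigma^2)w-1},\qquad w\in\partial\Omega.$$

Substituting $w=\Psi(\zeta)$ on the right, we obtain a holomorphic function $m(\zeta)$ on $\mathbb D\setminus[0,\rho]$ which equals $|\Psi|$ on the circle. It is $O(|\zeta|^{-1/2})$ near $0$ and tends to $0$ at $\rho$. On the upper side of the negative axis $W=-i|W|$, so $\operatorname{Im}m(\tau+i0)>0$ for $0<\tau<\rho$. Shrinking the circle onto the slit, we find for $k\ge1$
$$\frac1{2\pi i}\oint m(\zeta)\zeta^{k-1}d\zeta=-\frac1\pi\int_0^\rho \tau^{k-1}\operatorname{Im}m(\tau+i0)\,d\tau=:-m_k<0.$$
As $|\Psi(\zeta)|=|\Psi(\bar\zeta)|$, this proves the first formula in (10). That Laurent series represents $m$ for $\rho<|\zeta|\le1$. Letting $\zeta\downarrow\rho$, with monotone convergence for the negative powers, we get the second formula.

To prove (7), differentiate (11) along $\partial\Omega$. There the partial derivatives of its left side are $2W$ with respect to $m$ and $\bar w-w$ with respect to $w$. Hence $dw/W=2\,dm/(w-\bar w)$ is purely imaginary along $\partial\Omega$. The form $dw/W$ is also purely imaginary along $(-\infty,0)$.

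It follows that $\operatorname{Re}\int\sqrt{1-\sigma^2}\,dw/W$ is a single-valued bounded harmonic function on the ring $\mathbb C\setminus(\Omega\cup(-\infty,0])$, constant on each boundary component. The two constants differ by $I_1$, and the conjugate function has period $\pm2I_2$. The modulus of the ring is therefore $\pi I_1/I_2$. The ring is the image under $\Psi$ of the Grötzsch ring $\mathbb D\setminus[0,\rho]$, whose modulus is $\frac\pi2\mathbf K(\sqrt{1-\rho^2})/\mathbf K(\rho)$; see [9, Chapter II]. $\square$

Our last lemma is the usual resisting oracle construction; compare Nemirovsky [14].

**Lemma 5.** *Let $\dim H=\infty$. Let $E_0\subset E_1\subset\cdots$ be subspaces of a real Hilbert space with $\dim E_n=n$, and let $E_\infty$ be the closure of their union. Let $O_n:E_{n-1}\to E_n$ be arbitrary maps. For every method there is a linear isometry $V:E_\infty\to H$ and a run of the method in which, for all $n\ge1$,*
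$$\eta_n:=V^*(y_n-u)\in E_{n-1},\qquad x_n=u+VO_n(\eta_n),\qquad V^*(\hat x_n-u)\in E_n.$$

*Proof.* Choose unit vectors $a_n\in E_n\ominus E_{n-1}$. Suppose that $Va_k$ and $x_k$ have been defined for $k<n$, so that $y_n$ is known. Let $Va_n$ be a unit vector orthogonal to $Va_k$ and $\hat x_k-u$ for $k<n$, and to $y_k-u$ for $k\le n$. Put $\eta_n=\sum_{k<n}\langle y_n-u,Va_k\rangle a_k$ and define $x_n$ as in the statement. When $V$ has been completely defined, the orthogonality relations give the other two assertions. $\square$

## 3. MAIN RESULTS

By maximality, $x\in F$ exactly when $\langle v,x-z\rangle\le0$ for all $(z,v)\in G(A)$. We first determine, up to factors depending only on $\sigma$, how closely this inequality can be met with a given finite list of steps.

**Theorem 6.** *Let $\beta_1,\dots,\beta_N>0$ and $b=(\sum_{n\le N}\beta_n^p)^{1/p}$.*

(a) *There are coefficients $\lambda_{nk}$ and convex weights, depending only on $\sigma$ and the steps, with the following property. For every maximal monotone $A$, every $u\in H$ and every run of* (4)–(5), *the weighted mean $\bar x$ of $x_1,\dots,x_N$ satisfies*
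$$\langle v,\bar x-z\rangle\le\frac Cb\|z-u\|^2\qquad\text{for all }(z,v)\in G(A). \tag{12}$$
*If $F\ne\emptyset$, then also*
$$\|\bar x-u\|\le C\operatorname{dist}(u,F). \tag{13}$$
*Here $C$ depends only on $\sigma$.*

(b) *Let $\dim H=\infty$. For every method there are a maximal monotone $A$ with $\operatorname{dist}(u,F)\le1$, values $x_1,\dots,x_N$ satisfying* (4), *and $(z,v)\in G(A)$ with $\|z-u\|\le2$, such that*
$$\langle v,\hat x_N-z\rangle\ge\frac{1-\sigma^2}{50\,b}.$$

*Proof.* (a) Put $\varepsilon=1/(2b)$ and $\tau_n=(1/\beta_n-\varepsilon)^{-p}$. Since $\tau_n\ge\beta_n^p$, we have $t^{-\theta}\le2\varepsilon$. With $\kappa=2/(1-\theta)$, Lemma 2 gives
$$|\Lambda\mathbf 1|^2\le\kappa\varepsilon t,\qquad|\Lambda^*\mathbf 1|^2\le\kappa\varepsilon t. \tag{14}$$
Define
$$L=\Lambda^2+\varepsilon I,\qquad M=\Lambda^*\Lambda+\varepsilon I,\qquad\chi=M^{-1}\mathbf 1.$$
The matrix $(\tau_nM_{nk})$ is symmetric and positive definite, with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, and all $\chi_n$ are positive. We choose
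$$\lambda_{nk}=-\beta_nL_{nk}\frac{\chi_k}{\chi_n},\qquad \bar x=\frac1S\sum_n\tau_n\chi_nx_n,\qquad S=\sum_n\tau_n\chi_n.$$
By the Cauchy–Schwarz inequality and (14),
$$S=[M^{-1}\mathbf 1,\mathbf 1]\ge\frac{t^2}{[M\mathbf 1,\mathbf 1]}\ge\frac t{(\kappa+1)\varepsilon}. \tag{15}$$

Let $r_n=(y_n-x_n)/\beta_n$. Condition (4) says precisely that
$$\text{there is }g_n\in Ax_n\text{ with }\|g_n-r_n\|\le\sigma\|r_n\|. \tag{16}$$
Put $\xi_n=\chi_n(x_n-u)$. Since $L_{nn}=1/\beta_n$, the rule (5) gives $L\xi=-\chi r$, with products taken coordinatewise.

The symmetric matrix $c_{nk}=\tau_n\chi_nM_{nk}\chi_k$ has row sums $\tau_n\chi_n$ and nonpositive off-diagonal entries. By monotonicity,
$$\begin{aligned}
{}[\chi g,M\xi]&=\sum_n\tau_n\chi_n\langle g_n,x_n-u\rangle-\sum_{k<n}c_{nk}\langle g_n-g_k,x_n-x_k\rangle\\
&\ge\sum_n\tau_n\chi_n\langle g_n,x_n-u\rangle.
\end{aligned}$$
Fix $(z,v)\in G(A)$ and write $d=z-u$. Using monotonicity again, and then (16), we obtain
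$$\begin{aligned}
S\langle v,\bar x-z\rangle&\le[\chi g,M\xi-\mathbf 1d]\\
&\le-[L\xi,M\xi-\mathbf 1d]+\frac\sigma2\big(|L\xi|^2+|M\xi-\mathbf 1d|^2\big)\\
&=-\mathcal Q+[L\xi-\sigma M\xi,\mathbf 1d]+\frac\sigma2t\|d\|^2,
\end{aligned} \tag{17}$$
where $\mathcal Q=[L\xi,M\xi]-\frac\sigma2(|L\xi|^2+|M\xi|^2)$.

Set $f=\Lambda\xi$ and $\mathcal N=(\varepsilon|f|^2+\varepsilon^2|\xi|^2)^{1/2}$. Then $L\xi=\Lambda f+\varepsilon\xi$ and $M\xi=\Lambda^*f+\varepsilon\xi$. Expanding,
$$\mathcal Q=[\Lambda f,\Lambda^*f]-\frac\sigma2\big(|\Lambda f|^2+|\Lambda^*f|^2\big)+(1-\sigma)\big(\varepsilon[\Lambda\xi,\Lambda^*\xi]+\mathcal N^2\big).$$
Applying (8) to $f$ and to $\xi$, we get $\mathcal Q\ge(1-\sigma)\mathcal N^2$. By (14),
$$[L\xi-\sigma M\xi,\mathbf 1d]=[f,(\Lambda^*\mathbf 1-\sigma\Lambda\mathbf 1)d]+(1-\sigma)\varepsilon[\xi,\mathbf 1d]\le\sqrt{(4\kappa+1)t}\;\mathcal N\|d\|.$$
Thus (17) and Young's inequality give, with $C_1$ depending only on $\sigma$,
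$$S\langle v,\bar x-z\rangle+\frac{1-\sigma}2\mathcal N^2\le C_1t\|z-u\|^2. \tag{18}$$
Together with (15), this proves (12). Moreover,
$$\|\bar x-u\|\le\frac{\sqrt t\,|\xi|}S\le\frac{(\kappa+1)\mathcal N}{\sqrt t},$$
so (13) follows from (18) with $(z,v)=(P_Fu,0)$.

(b) Let $E=L^2(\nu_{2b})$. For $n\le N$ take the spaces (9) and the maps
$$O_n(\eta)=\frac{1+\eta}{1-\beta_ns}-1. \tag{19}$$
Continue the chain of subspaces so that its union is dense in $E$, with $O_n=0$ for $n>N$, and apply Lemma 5. Writing $k_n=1+O_n(\eta_n)$, we have for $n\le N$
$$x_n=u+V(k_n-1),\qquad f_n:=V^*r_n=-sk_n\in E_n,\qquad f_n'(0)=-1. \tag{20}$$
Let $\mathcal S$ be multiplication by $-i\operatorname{Im}s$, on its natural domain in $E$, and let $\omega(s)=i\operatorname{Im}s/s$. Then
$$\langle\mathcal Sk,k\rangle=0\quad(k\in D(\mathcal S)),\qquad\mathcal Sk_n=\omega f_n,\qquad|\omega-1|=\sigma\text{ on }\Gamma. \tag{21}$$

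Put $x^*=u-V1$. The pairs $(x^*+Vk,v)$ with $k\in D(\mathcal S)$ and $V^*v=\mathcal Sk$ form a monotone set. Let $A$ be a maximal monotone extension of it. Then $x^*\in F$, and $g_n=r_n+V((\omega-1)f_n)$ satisfies (16).

The function $h=V^*(\hat x_N-x^*)$ belongs to $1+E_N$. For $k\in D(\mathcal S)$ with $\|k\|\le1$, the pair $z=x^*+Vk$, $v=V\mathcal Sk$ lies in $G(A)$ and satisfies $\|z-u\|\le2$ and $\langle v,\hat x_N-z\rangle=\langle\mathcal Sk,h\rangle$. The supremum over these $k$ is $\|(\operatorname{Im}s)h\|$, which may be infinite.

On $\Gamma$ we have $|\operatorname{Im}s|=|s|\sin\varphi$ and $|1-bs|\ge\sin\varphi$. Lemma 3, applied to the steps $\beta_1,\dots,\beta_N,b$, therefore gives
$$\|(\operatorname{Im}s)h\|\ge\sin^2\varphi\,\Big\|\frac{sh}{1-bs}\Big\|\ge\frac{1-\sigma^2}{48\,b}.$$
This proves (b). $\square$

**Theorem 7.** *Let $(\beta_n)$ be any sequence of positive steps, and let the errors be subject to* (4).

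(a) *If $\sum\beta_n^p=\infty$ and $H$ is separable, there is a method such that $\hat x_n\to P_Fu$ strongly, for every maximal monotone $A$ with $F\ne\emptyset$ and all admissible errors.*

(b) *If $\sum\beta_n^p<\infty$ and $\dim H=\infty$, then for every method there are a maximal monotone $A$ with $F\ne\emptyset$ and admissible errors such that $(\hat x_n)$ does not converge weakly to a point of $F$.*

*Proof.* (a) Fix a dense sequence $(u_i)$ in $H$. The method works in stages. At stage $j$, for each $i=1,\dots,j$, it takes the next finite block of steps whose $\ell^p$ norm is at least $j(1+\|u_i\|)^2$. Such blocks exist because the series diverges. On this block it runs the scheme of Theorem 6(a) with $u_i$ in place of $u$, obtaining a mean $\bar x_{ij}$.

Let $w_j$ be the first of $\bar x_{1j},\dots,\bar x_{jj}$ at the least distance from $u$. The method proposes $w_j$ until the next stage is complete.

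By (13), for every $i$,
$$\limsup_{j\to\infty}\|w_j-u\|\le\|u_i-u\|+C\operatorname{dist}(u_i,F).$$
Letting $u_i$ approach $P_Fu$, we get $\limsup_j\|w_j-u\|\le\|P_Fu-u\|$. By (12),
$$\langle v,w_j-z\rangle\le\frac{C(1+\|z\|)^2}j\qquad\text{for all }(z,v)\in G(A).$$
Hence every weak cluster point of the bounded sequence $(w_j)$ lies in $F$, and the norm estimate forces it to be $P_Fu$. Weak convergence and the same estimate give $w_j\to P_Fu$ strongly.

(b) Let $b=(\sum\beta_n^p)^{1/p}$. Apply Lemma 5 in $L^2(\nu_b)$, with the spaces (9) and the maps (19) for all $n$. Relations (20) and (21) hold for every $n$. We shall construct an operator for which this run is admissible and fails. Since the points $y_n$ may be dense in $H$, we cannot rely on extending $V$ beyond $E_\infty$.

Let $\Pi$ be the orthogonal projection onto $E_\infty$, and define $Uf=\Pi(\omega f)$ on $E_\infty$. Then $\|U-I\|\le\sigma$, so $U$ is invertible. Put $g_n=r_n+V(U-I)f_n$. Then $V^*g_n=\Pi\mathcal Sk_n$, and (20), (21) give
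$$\|g_n-r_n\|\le\sigma\|r_n\|,\qquad\langle g_n-g_m,x_n-x_m\rangle=0,\qquad\langle g_n,x_n-u\rangle=-\langle\omega f_n,1\rangle.$$

By Lemma 3, $f\mapsto f'(0)$ extends to a bounded linear functional on $E_\infty$. Since $U$ is invertible, there are $d_0,a_0\in E_\infty$ such that
$$\langle Uf,d_0\rangle=-f'(0),\qquad\langle Uf,a_0\rangle=-\langle\omega f,1\rangle\qquad\text{for all }f\in\textstyle\bigcup_n E_n.$$
With $d=Vd_0$ and $a=u+Va_0$, it follows that for all $n,m$,
$$\langle g_n,d\rangle=1,\qquad\langle g_n,x_n-a\rangle=0,\qquad\langle g_n,x_m-a\rangle+\langle g_m,x_n-a\rangle=0.$$

Let $w$ be the weak limit of $(\hat x_n)$ if it exists, and let $w=0$ otherwise. For $\gamma>0$ set
$$x^*=a-\gamma d,\qquad z=x^*+\tfrac12(x_1-a),\qquad v=\tfrac12g_1.$$
The preceding identities yield
$$\langle g_n,x_n-x^*\rangle=\gamma,\qquad\langle g_n-v,x_n-z\rangle=\frac\gamma2,\qquad\langle v,z-x^*\rangle=0.$$
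So the pairs $(x_n,g_n)$, $(z,v)$ and $(x^*,0)$ form a monotone set. Choose $\gamma$ so large that
$$\langle v,z-w\rangle=\langle v,a-w\rangle-\frac\gamma2<0,$$
and let $A$ be a maximal monotone extension of this set. Then (16) holds for every $n$, and $x^*\in F$, while $w\notin F$. $\square$

We now turn to the linear rate, which is most simply stated for a $q$-contraction $T:H\to H$ with fixed point $x^*$. Methods are defined as before. They know $q$, and the values they receive satisfy
$$\|x_n-Ty_n\|\le\sigma\|x_n-y_n\|. \tag{22}$$
Since $1$ is interior to $\Omega$, the function $1/(1-\Psi)$ is holomorphic near the closed unit disc, and it vanishes at $0$. Define real numbers $\lambda_k$ and $\ell$ by
$$\sum_{k\ge1}\lambda_kz^k=\frac1{1-\Psi(\rho z)},\qquad\ell=\rho\Psi'(\rho).$$
Then $\sum|\lambda_k|\rho^{-k}<\infty$, $\sum\lambda_k=1$ and $\sum k\lambda_k=\ell>0$. Consider the method
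$$y_n=u+\sum_{k=1}^{n-1}\lambda_{n-k}(x_k-u),\qquad\hat x_N=u-\frac1\ell\sum_{n=1}^N(y_n-x_n). \tag{23}$$

**Theorem 8.** *Let $q,\sigma\in(0,1)$, and let $\rho$ be given by* (7).

(a) *For every $q$-contraction $T$ and all values satisfying* (22), *the method* (23) *obeys*
$$\|\hat x_N-x^*\|\le\frac{1+\sigma}\sigma\,\frac{\rho^N}{1-q}\,\|u-Tu\|,\qquad N\ge1.$$

(b) *If $\dim H=\infty$, then for every method and every $N$ there are an affine $q$-contraction with $\|u-x^*\|=1$ and values $x_1,\dots,x_N$ satisfying* (22) *such that $\|\hat x_N-x^*\|\ge\rho^N$.*

*Proof.* (a) By translation, assume $x^*=0$. For $Y\in\ell^2(\mathbb Z,H)$ let $\widetilde Y(\zeta)=\sum Y_n\zeta^n$, a function on the unit circle with values in the complexification of $H$. Put $m=|\Psi|$ on the circle and
$$\mathcal M(Y)=\int m\|\widetilde Y\|^2,$$
where the integral is taken with respect to normalized arc length. As $m$ is positive and continuous, $\mathcal M^{1/2}$ is an equivalent Hilbert norm. Parseval's formula and both parts of (10) give
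$$\mathcal M(Y)=\sum_{k\ge1}\sum_{n\in\mathbb Z}m_k\rho^{-2n-k}\,\|\rho^nY_n-\rho^{n+k}Y_{n+k}\|^2. \tag{24}$$

Fix $N$. For the purpose of the proof, we extend the first $N$ steps to a two-sided sequence. For $n\le0$ put $x_n=y_n=u$. Let $Y^\circ$ minimize $\mathcal M$ among the elements of $\ell^2(\mathbb Z,H)$ whose $n$-th term is $\rho^{-n}y_n$ for all $n\le N$. Put $Z_n=\rho^{-n}T(\rho^nY^\circ_n)$. Since $T0=0$, we have $Z\in\ell^2$, and (24) shows that $\mathcal M(Z)\le q^2\mathcal M(Y^\circ)$.

For $n>N$ define $x_n=\rho^nZ_n$, and define $y_n$ by (23). Then
$$y_n=\sum_{k\ge1}\lambda_kx_{n-k}\qquad\text{for all }n\in\mathbb Z. \tag{25}$$
The sequences $X_n=\rho^{-n}x_n$ and $Y_n=\rho^{-n}y_n$ belong to $\ell^2$, and $\widetilde X=(1-\Psi)\widetilde Y$. By the choice of $Y^\circ$,
$$\mathcal M(Z)\le q^2\mathcal M(Y). \tag{26}$$

On the circle, $|1-\Psi|=q+\sigma m$. The triangle and Cauchy–Schwarz inequalities give
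$$(q+\sigma m)^2\|\widetilde Y\|^2=\|\widetilde X\|^2\le(q+\sigma m)\Big(\frac{\|\widetilde Z\|^2}q+\frac{\|\widetilde X-\widetilde Z\|^2}{\sigma m}\Big).$$
Multiply by $m/(q+\sigma m)$ and integrate, using $m\|\widetilde Y\|=\|\widetilde Y-\widetilde X\|$. The result is
$$q\mathcal M(Y)+\sigma\|Y-X\|_{\ell^2}^2\le\frac1q\mathcal M(Z)+\frac1\sigma\|X-Z\|_{\ell^2}^2.$$
In view of (26),
$$\sum_{n\in\mathbb Z}\big(\|X_n-Z_n\|^2-\sigma^2\|Y_n-X_n\|^2\big)\ge0.$$
The terms with $n\le0$ add up to $\|u-Tu\|^2/(1-\rho^2)$. Those with $1\le n\le N$ are nonpositive by (22). For $n>N$ we have $X_n=Z_n$. Therefore
$$\sigma^2\sum_{n>N}\rho^{-2n}\|y_n-x_n\|^2\le\frac{\|u-Tu\|^2}{1-\rho^2}. \tag{27}$$

Summing (25) over $n\ge1$, where all series converge absolutely, we find $\sum_{n\ge1}(y_n-x_n)=\ell u$. Hence $\hat x_N=\ell^{-1}\sum_{n>N}(y_n-x_n)$. By (27) and the Cauchy–Schwarz inequality,
$$\|\hat x_N\|\le\frac{\rho^N\|u-Tu\|}{\sigma(1-\rho^2)\Psi'(\rho)}.$$
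The disc $|w|<(1-q)/(1+\sigma)$ does not meet $\Omega$. The Schwarz–Pick lemma for $\Psi^{-1}$ on this disc gives $(1-\rho^2)\Psi'(\rho)\ge(1-q)/(1+\sigma)$, and (a) follows.

(b) Let $E$ be the $L^2$ space of the Poisson measure of the point $\rho$ on the unit circle. For $n\le N$, let $E_n$ now be the real span of $\Psi,\dots,\Psi^n$, and let $O_n(\eta)=(1-\Psi)(1+\eta)-1$. Continue the chain so that its union is dense in $E$, with $O_n=0$ for $n>N$, and apply Lemma 5. Put $x^*=u-V1$ and
$$Ty=x^*+V\Big(q\,\frac{1-\Psi}{|1-\Psi|}\,V^*(y-x^*)\Big).$$
This is an affine $q$-contraction with fixed point $x^*$. Since $|1-\Psi|-q=\sigma|\Psi|$ on the circle, for $n\le N$ we have
$$\|x_n-Ty_n\|=\sigma\|\Psi\cdot(1+\eta_n)\|=\sigma\|V^*(y_n-x_n)\|\le\sigma\|y_n-x_n\|.$$
Finally, $V^*(\hat x_N-x^*)=Q(\Psi)$ for a polynomial $Q$ of degree at most $N$ with $Q(0)=1$. The function $\zeta^NQ(\Psi(\zeta))$ is holomorphic near the closed disc and equals $\rho^N$ at $\zeta=\rho$. Poisson's formula gives
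$$\rho^N\le\|Q(\Psi)\|\le\|\hat x_N-x^*\|.\qquad\square$$

**Corollary 9.** *Let $\dim H=\infty$, $\beta_n=\beta$, $\mu>0$ and $q=1/(1+2\mu\beta)$. Let $\mathcal E_N$ be the infimum over all methods of the supremum of $\|\hat x_N-x^*\|/\|u-x^*\|$. The supremum is taken over all maximal monotone, $\mu$-strongly monotone operators with zero $x^*\ne u$ and all errors satisfying* (3). *Then*
$$\rho^N\le\mathcal E_N\le\frac{(1+\sigma)(1+q)}{\sigma(1-q)}\,\rho^N.$$

*Proof.* For a map $J:H\to H$ put $T=(1+q)J-qI$. Since $(1+q)/(2q)=1+\mu\beta$, expanding the square shows that $T$ is a $q$-contraction if and only if
$$\langle Jy-Jy',y-y'\rangle\ge(1+\mu\beta)\|Jy-Jy'\|^2\qquad\text{for all }y,y'\in H.$$
By Minty's theorem, this holds exactly when $J$ is the resolvent $J_\beta$ of a maximal monotone, $\mu$-strongly monotone operator. The maps $J$ and $T$ have the same fixed point. A value $x_n$ satisfies (3) if and only if $(1+q)x_n-qy_n$ satisfies (22). Now apply Theorem 8, noting that $\|u-Tu\|\le(1+q)\|u-x^*\|$. $\square$

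**Remark 10.** For $q=\sigma=1/2$, formula (7) gives $\rho\approx0.828$. For fixed $\sigma$ and $q\to1$ we have $I_1=\varphi+O(1-q)$ and $I_2=\log(16/c)+o(1)$. Also $\pi\mathbf K(\rho)/\mathbf K(\sqrt{1-\rho^2})=\log(16/(1-\rho^2))+o(1)$ as $\rho\to1$. Consequently,
$$1-\rho\sim8\Big(\frac{\mu\beta}{4(1-\sigma^2)}\Big)^{p}\qquad\text{as }\mu\beta\to0,$$
with the same exponent as in (6).

**Remark 11.** Theorem 7 replaces the assumption $\inf\beta_n>0$ of [3] by a necessary and sufficient condition, for a different iteration and a fixed relative tolerance. For example, if $\sigma=1/2$, the steps $(n\log n)^{-2/3}$, $n\ge2$, are sufficient, while the steps $n^{-2/3}/\log n$ are not. The search over the points $u_i$ serves only to select the limit, and no rate of strong convergence is claimed. With the single point $u$ and blocks whose $\ell^p$ norms tend to infinity, Theorem 6 already gives, in any Hilbert space and for $F\ne\emptyset$, a bounded sequence whose weak cluster points are zeros. Theorem 7(b) also applies to (3). We have not proved Theorem 7(a) for (3), and our lower bounds do not cover randomized methods.
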